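\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bO}{\mathbf{\Omega}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\law}{\mathrm{law}}
\newcommand{\cost}{\mathrm{cost}}

\begin{document}

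\title{Dimension-free minimization of $\varphi$-divergences over testable models:
the worst-case number of observations and of simulation runs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The bare-simulation method of Broniatowski and Stummer approximates the minimal
$\varphi$-divergence $\inf_{\bQ\in\bO}D_\varphi(\bQ,\bP)$ over a nearly arbitrary set $\bO$,
but its guarantees are limit statements for a fixed alphabet. We determine when this minimum
can be found at a cost which does not depend on the alphabet, and what the cost is.
The model $\bO$ is any set of probability vectors on $K$ letters which has a goodness-of-fit test
with $s$ observations. The generator $\varphi$ is finite on $]0,\infty[$ and positive on $]1,\infty[$.
The minimum, truncated at a fixed level, is sought up to a small fixed additive error and a small
fixed total-variation enlargement of $\bO$. For large $s$ and all $K\geq s^2$, in the worst case
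over such models and up to constants, we find the number of i.i.d.\ observations needed when
$\bP$ is unknown, and the logarithm of the number of membership queries needed when $\bP$ is known.
Both stay bounded as $K\to\infty$ if and only if $\varphi$ is superlinear.
For the power divergence of order $\gamma$, the dimension-free number of observations is of
order $s^2$ if $\gamma\geq2$, of order $s^{\gamma/(\gamma-1)}$ if $1<\gamma<2$, and
$e^{\Theta(s)}$ in the Kullback-Leibler case. In all three cases the number of queries is
$e^{\Theta(s^2)}$. The upper bounds come from one reweighting procedure of bare-simulation type,
which does not require $\varphi$ to be a Cram\'er transform.
\end{abstract}

\section{Introduction}

\IEEEPARstart{B}{roniatowski} \& Stummer \cite{BS1},\cite{BS2} compute the constrained minimum
\[
\Phi_{\bP}(\bO):=\inf_{\bQ\in\bO}D_\varphi(\bQ,\bP)
\]
by \textit{bare simulation} (BS). They generate many randomly weighted versions of $\bP$, or of a
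sample from $\bP$, and record which of them hit $\bO$. In \cite{BS1} the minimum is read off from the
frequency of hits. In \cite{BS2} it is also read off from the best hit, and the method is extended to
arbitrary $\varphi$-divergences and beyond. When $\bP$ is the unknown law of the data,
$\Phi_{\bP}(\bO)$ measures the adequacy of the model $\bO$ (cf.\ Lindsay \cite{Lin}).

The appeal of the method is that $\bO$ may be non-convex and disconnected, and that the recipe is the
same for every alphabet size $K$. Its \textit{cost}, however, does depend on $K$. The construction in
\cite{BS2} uses at least $K$ weights per run, its data-based version needs every letter to have been
observed, and its theorems are limits with $K$ fixed. This leaves a basic question open.
For which divergences can $\Phi_{\bP}(\bO)$ be found with an amount of data and of simulation that is
independent of $K$, and how large is this amount?

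Some measure of the complexity of $\bO$ has to enter the answer. An estimator of $\Phi_{\bP}(\bO)$
must at least tell members of $\bO$ from vectors far from $\bO$. We therefore assume only that
$\bO$ has \textit{some} goodness-of-fit test, and we measure its complexity by the number $s$ of
observations which this test uses. No convexity, symmetry or parametrization is assumed, and the test
need not be robust against misspecification. For fixed accuracy, in the sense of Problem
\ref{prob} below, our goals are:

\begin{enumerate}
\item[(G1)] to determine, up to constants, the worst-case number of \textit{observations} needed for
$\Phi_{\bP}(\bO)$, as a function of $\varphi$, $s$ and $K$;
\item[(G2)] to do the same for the logarithm of the number of \textit{membership queries}, that is, of
simulated vectors which are checked for a hit;
\item[(G3)] to give a procedure of BS type which attains these bounds.
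\end{enumerate}

Three growth rates of $\varphi(t)$ turn out to be critical. Dimension-free bounds exist exactly when
$\varphi$ grows faster than $t$. Uniformly in $K$, the number of queries is $e^{O(s^2)}$ exactly when
$\varphi$ grows at least like $t\sqrt{\log t}$, and the number of observations is $O(s^2)$ exactly when
$\varphi$ grows at least like $t^2$. Thus, on large alphabets, measuring the adequacy of a model by
Pearson's divergence is at most quadratically harder than testing the model, whereas measuring it by
the Kullback-Leibler divergence can be exponentially harder.

\smallskip
The closest earlier results concern the total variation distance, which lies outside the dimension-free
regime. Testing uniformity takes of order $\sqrt K$ observations (Paninski \cite{Pan}), while estimating
the distance to it takes of order $K/\log K$ (Valiant \& Valiant \cite{VV}).
Chakraborty et al.\ \cite{CFGMS} show that the gap is at most quadratic, up to logarithms, for models
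which are invariant under relabelling and for non-concentrated models.
Blanc \& Valiant \cite{BV}, following Blanc et al.\ \cite{BLMT}, compare corruptions of a sample with
corruptions of its law; for total variation their theorem yields a bound of order $s^4\log^2K$ for
every model. For graphs, testing and estimation are compared by Fischer \& Newman \cite{FN} and by
Carenini \& Seth \cite{CS}. For a single target whose density with respect to $\bP$ can be evaluated,
the influence of the growth of $\varphi$ on rejection sampling and on the estimation of normalizing
constants is determined by Block \& Polyanskiy \cite{BP} and Block \& Shetty \cite{BSh}. The latter
also find a change of regime at quadratic growth. In our problem the density is unknown and has to be
searched for within $\bO$.

Our proofs use several known ideas. The upper bound relies on pinning, also called correlation rounding
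\cite{Mon},\cite{RT},\cite{MR}, which is applied to data-dependent corruptions in \cite{BV}. It also
relies on replacing a measure by a sparse random one, as in Maurey's method \cite{Pis} and in
\cite{BLMT}. The lower bound for observations combines hidden certificates (Fischer \& Fortnow
\cite{FF}), birthday repetition (Aaronson et al.\ \cite{AIM}) and sparse linear systems
(Bogdanov et al.\ \cite{BOT}). The main new ingredient on both sides is the treatment of unbounded
likelihood ratios. A part of $\bQ$ which is negligible in total variation, and very rare under $\bP$,
may still decide the outcome of the test.

\smallskip
Section \ref{sec:setup} fixes the set-up. Sections \ref{sec:obs} and \ref{sec:runs} state the answers
to (G1) and (G2). Section \ref{sec:est} constructs the estimator of (G3), and Section \ref{sec:hard}
states the underlying lower bounds. The proofs are collected in Appendix \ref{app}.

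\section{Minimization over testable models}
\label{sec:setup}

Let $\cY$ be a finite alphabet. For a vector $\bR$ indexed by $\cY$ we write $|\bR|$ for its
$\ell_1$-norm, and $\one_y$ is the unit vector at the letter $y$. We put
$\TV(\bQ,\bP):=\frac12|\bQ-\bP|$ and denote the Kullback-Leibler divergence by $\KL$.
A \textit{model} is any set $\bO$ of probability vectors on $\cY$, and $\bO^{\varepsilon}$ is the set of
probability vectors within $\TV$-distance $\varepsilon$ of some member of $\bO$. We set
$\inf\emptyset:=\infty$.

\begin{condition}
\label{cond}
The generator $\varphi:\,]0,\infty[\,\to[0,\infty[$ is convex, $\varphi(1)=0$, and $\varphi(t)>0$ for $t>1$.
\end{condition}

We assume Condition \ref{cond} throughout. The ratio $\varphi(t)/t$ is then continuous and increasing on
$[1,\infty[$. Its limit is denoted by $b\in\,]0,\infty]$, and $\varphi$ is called \textit{superlinear} if
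$b=\infty$. With $\varphi(0):=\varphi(0+)$ and $0\cdot\infty:=0$, the divergence of a nonnegative vector
$\bQ$ from a probability vector $\bP$ is
\[
D_\varphi(\bQ,\bP):=\sum_{y:\,p_y>0}p_y\,\varphi\Big(\frac{q_y}{p_y}\Big)+b\sum_{y:\,p_y=0}q_y .
\]

\begin{definition}
\label{def:test}
(a) For $T:\cY^s\to[0,1]$ let $F(\bQ):=\int T\,d\bQ^{\otimes s}$ be its acceptance probability.
We call $T$ an \textit{$(s,\varepsilon)$-test} for $\bO$ if $F\geq1-10^{-3}$ on $\bO$ and $F\leq10^{-3}$
outside $\bO^\varepsilon$.\\
(b) A \textit{hit set} for $T$ is any set $\mathcal H$ with $\{F\geq2/3\}\subset\mathcal H\subset\{F>1/3\}$.
A \textit{query} asks whether a given probability vector belongs to $\mathcal H$.
\end{definition}

Note that $\bO\subset\mathcal H\subset\bO^\varepsilon$. A test with error probability $1/3$ gives one with
error probability $10^{-3}$ after a constant number of repetitions. A query can be answered, with high
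probability, by running $T$ repeatedly on data simulated from the queried vector.

\begin{problem}
\label{prob}
Fix a level $r>0$ and an accuracy $\delta\in\,]0,1]$. For a model with an $(s,\varepsilon)$-test,
find $\widehat\Phi$ such that, with probability at least $2/3$,
\begin{equation}
\min\{r,\Phi_{\bP}(\bO^{\varepsilon+\delta})\}-\delta\ \leq\ \widehat\Phi\ \leq\ \Phi_{\bP}(\bO)+\delta .
\label{goal}
\end{equation}
We consider two versions, each in the worst case over all alphabets with at most $K$ letters, all such
models and all $\bP$.\\
(a) \textit{Under risk.} The model is completely known, but $\bP$ is available only through i.i.d.\
observations. The least sufficient number of observations is denoted by $N^*(s,K)$.\\
(b) \textit{Deterministic problem.} The vector $\bP$ is known, but the model is available only through
queries to a hit set. The queries may be randomized and adaptive. The least number of queries which
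suffices for all $(s,\varepsilon)$-tests and all their hit sets is denoted by $L^*(s,K)$.
\end{problem}

\begin{remark}
Under risk, some enlargement of $\bO$ in \eqref{goal} is unavoidable, even for $K=2$.
Let $\varphi$ be superlinear and $\bO=\{(1-x,x)\}$. Then $\Phi_{\bP}(\bO)$ is $0$ for $\bP=(1-x,x)$ and
$\infty$ for $\bP=(1,0)$. No fixed sample size separates these two cases for all $x>0$.
\end{remark}

Our lower bounds hold for all sufficiently small accuracies, namely whenever
\begin{equation}
0<\varepsilon\leq0.01,\qquad 0<\delta\leq\min\{0.01,\,v/4\},\qquad\text{where } v:=\min\{r,\varphi(1.02)\}.
\label{small}
\end{equation}
The alphabet size will enter only through
\[
\ell:=\log\big(e+K/s^2\big).
\]

\section{Minimization under risk: the number of observations}
\label{sec:obs}

For $x>0$ define, with $\sup\emptyset:=0$,
\[
\rho_1(x,\ell):=\max\Big\{1,\ \sup\Big\{\frac{t^2}{\varphi(t)}\ :\ t\geq2,\ \ \varphi(t)\leq xt,\ \ \varphi(t)\leq\ell\Big\}\Big\}.
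\]

\begin{theorem}
\label{thm:obs}
Let $\varphi$ satisfy Condition \ref{cond}.\\
(a) There is $C=C(\varphi,r,\delta)$ such that for all $s$, $K$ and $\varepsilon$
\[
N^*(s,K)\ \leq\ C\,s^2\,\rho_1(Cs,\ell).
\]
(b) Under \eqref{small} there are $c>0$ and $s_0$, depending only on $(\varphi,r,\varepsilon)$,
such that for $s\geq s_0$ and $K\geq s^2$
\[
N^*(s,K)\ \geq\ c\,s^2\,\rho_1(cs,\ell).
\]
\end{theorem}

\smallskip
The proof is given in Appendix \ref{app}. Informally, the formula arises as follows. If the divergence
is bounded, the letters with likelihood ratio about $t$ can have $\bQ$-mass of order $t/\varphi(t)$,
and then they have $\bP$-mass of order $1/\varphi(t)$. The test sees about $st/\varphi(t)$ of them, so it
notices them only if $\varphi(t)\lesssim st$. By the birthday paradox it can then check a table with
$(st/\varphi(t))^2$ entries written on these letters. The statistician must either wait $\varphi(t)$
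observations for each entry, or fit it freely at the price of $\ell$ observations.

\section{Deterministic minimization: the number of simulation runs}
\label{sec:runs}

If $\bP$ is known, an entry of such a table can be guessed by drawing from $\bP$. The logarithmic
price per entry is then $\log t$. This leads to
\[
\rho_2(x,\ell):=\max\Big\{1,\ \sup\Big\{\frac{t^2\log t}{\varphi(t)^2}\ :\ t\geq2,\ \ \varphi(t)\leq xt,\ \ \log t\leq\ell\Big\}\Big\}.
\]

\begin{theorem}
\label{thm:runs}
Let $\varphi$ satisfy Condition \ref{cond}.\\
(a) There is $C=C(\varphi,r,\delta)$ such that for all $s$, $K$ and $\varepsilon$
\[
\log L^*(s,K)\ \leq\ C\,s^2\,\rho_2(Cs,\ell).
\]
(b) Under \eqref{small} there are $c>0$ and $s_0$, depending only on $(\varphi,r,\varepsilon)$,
such that for $s\geq s_0$ and $K\geq s^2$
\[
\log L^*(s,K)\ \geq\ c\,s^2\,\rho_2(cs,\ell).
\]
\end{theorem}

\smallskip
Letting $K$ tend to infinity, we obtain the three thresholds announced in the introduction.

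\begin{corollary}
\label{cor}
Assume Condition \ref{cond} and \eqref{small}.\\
(a) For large $s$, each of $\sup_KN^*(s,K)$ and $\sup_KL^*(s,K)$ is finite if and only if $\varphi$ is
superlinear. In that case a single procedure achieves \eqref{goal}, on every finite alphabet, with at most
$Cs^2\rho_1(Cs,\infty)$ observations and at most $\exp(Cs^2\rho_2(Cs,\infty))$ queries.\\
(b) $\sup_K\log L^*(s,K)=O(s^2)$ if and only if $\liminf_{t\to\infty}\varphi(t)/(t\sqrt{\log t})>0$.\\
(c) $\sup_KN^*(s,K)=O(s^2)$ if and only if $\liminf_{t\to\infty}\varphi(t)/t^2>0$.
\end{corollary}

\begin{example}
Consider the power generators $\varphi_\gamma(t)=\frac{t^\gamma-\gamma t+\gamma-1}{\gamma(\gamma-1)}$,
with $\varphi_1(t)=t\log t-t+1$ and $\varphi_0(t)=t-1-\log t$. On $[2,\infty[$, the function
$\varphi_\gamma(t)$ is of order $t^\gamma$ if $\gamma>1$, of order $t\log t$ if $\gamma=1$, and of order
$t$ if $\gamma<1$. Inserting this into $\rho_1$ and $\rho_2$ gives Table \ref{tab}.
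Its last row holds for every generator with $b<\infty$, for instance for the Hellinger, Jensen-Shannon,
reverse Kullback-Leibler and total variation divergences.
\end{example}

\begin{table}[h]
\centering
\caption{Worst-case orders under \eqref{small}, for large $s$ and $K\geq s^2$}
\label{tab}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|}
\hline
generator & $N^*(s,K)$ & $\sup_KN^*(s,K)$ & $\log L^*(s,K)$\\ \hline
$\gamma\geq2$ & $s^2$ & $s^2$ & $s^2$\\ \hline
$1<\gamma<2$ & $\min\{s^{\gamma/(\gamma-1)},\ s^2\ell^{\,2/\gamma-1}\}$ & $s^{\gamma/(\gamma-1)}$ & $s^2$\\ \hline
$\gamma=1$ & $\min\{e^{\Theta(s)},\ s^2\ell/\log^2(1+\ell)\}$ & $e^{\Theta(s)}$ & $s^2$\\ \hline
$\gamma<1$ & $s^2\ell$ & $\infty$ & $s^2\ell$\\ \hline
\end{tabular}
\end{table}

\section{A bare-simulation estimator}
\label{sec:est}

The estimator has one tuning parameter $\tau$ and represents three ranges of the likelihood ratio in
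three ways. Ratios up to a constant $M$ are represented by bounded weights on one sample.
Ratios between $M$ and $\tau$ are represented by compound Poisson weights on a second sample.
Ratios above $\tau$ are represented by a few freely placed atoms, or are ignored if the test cannot
notice them.

\subsection{Constants}

Put $\kappa:=\delta/5$ and $\overline\varphi(w):=\varphi(\max\{w,\kappa\})$, so that
$\overline\varphi\leq\varphi$. Choose an integer $M\geq3$ such that $\lambda:=\varphi(M)/M$ satisfies
\begin{equation}
\lambda\geq r/\kappa\quad\text{if }b=\infty,\qquad\qquad \lambda\geq b-\kappa\quad\text{if }b<\infty .
\label{lambda}
\end{equation}
Let $\cW\subset[0,M]$ be a finite grid containing $0$, $1$ and $M$, so fine that $\overline\varphi$
oscillates by at most $\kappa$ between neighbouring grid points. Put
$B:=\max\{M,\varphi(M),\varphi(\kappa)\}$ and $\alpha:=10^{-4}\kappa^2/B^2$.
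All these objects depend only on $(\varphi,r,\delta)$. For $\tau\geq M$ let
\[
A_1:=\max\Big\{1,\max_{2\leq t\leq\tau}\frac{t^2}{\varphi(t)}\Big\},\qquad
A_2:=\max\Big\{1,\max_{2\leq t\leq\tau}\frac{t^2\log t}{\varphi(t)^2}\Big\},\qquad
\eta_\tau:=\min\Big\{1,\frac{r\tau}{\varphi(\tau)}\Big\},
\]
\[
S:=1+2r\sqrt{A_2},\qquad u:=\frac{\alpha}{s^2S},\qquad
N:=\Big\lceil\frac{rs^2A_1}{\alpha}\Big\rceil,\qquad L_0:=\big\lceil20\,e^{200S/u}\big\rceil .
\]
If $s^2\eta_\tau^2>\alpha$, put $k:=\lceil s^2\eta_\tau^2/\alpha\rceil$ and $A_3:=\eta_\tau^2\,\ell$.
Otherwise put $k:=0$ and $A_3:=0$.

\subsection{The procedure}

\begin{enumerate}
\item[(E1)] Take $N$ observations $X_1',\ldots,X_N'$. Simulate $L_0$ independent copies of the weights
\[
W_i:=\sum_{j\geq1}j\,Z_{ij}\quad(i=1,\ldots,N),\qquad Z_{ij}\text{ independent and Poisson with mean }\frac{2^{-j}}{Nu}.
\]
For each copy form the vector $\boldsymbol\xi:=u\sum_{i}W_i\one_{X_i'}$.

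\item[(E2)] Let $\cG$ be the list of all sums $\boldsymbol\xi+\boldsymbol\zeta$, where $\boldsymbol\xi$ is one
of these vectors and $\boldsymbol\zeta$ is a sum of at most $k$ atoms $(\eta_\tau/k)\one_y$ at arbitrary
letters ($\boldsymbol\zeta=0$ if $k=0$). The list has at most $e^h$ entries, where
$h:=\log L_0+\log\binom{K+k}{k}$.

\item[(E3)] Take $n:=\lceil C_1(s^2+h)\rceil$ further observations $X_1,\ldots,X_n$, where
$C_1=C_1(\varphi,r,\delta)$ is sufficiently large. For $\mathbf w\in\cW^n$ and $\bG\in\cG$ put
\[
\widetilde\bQ:=\frac1n\sum_{i=1}^nw_i\one_{X_i}+\bG,\qquad
\cost:=\frac1n\sum_{i=1}^n\overline\varphi(w_i)+\lambda|\bG| .
\]
Call $(\mathbf w,\bG)$ \textit{admissible} if $1-\kappa\leq|\widetilde\bQ|\leq1+\kappa$.

\item[(E4)] For each admissible pair, query $\widetilde\bQ/|\widetilde\bQ|$. Let $\widehat\Phi$ be the
minimum of $r$ and the costs of all hits.
\end{enumerate}

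The next two propositions hold for every model with an $(s,\varepsilon)$-test, every hit set, every $\bP$ and
every $\tau\geq M$. The first says that the search cannot overfit, although there are more weight vectors
than a union bound could handle. The second says that the search is rich enough.

\begin{proposition}
\label{prop:sound}
With probability at least $0.9$ one has $\widehat\Phi\geq\min\{r,\Phi_{\bP}(\bO^{\varepsilon+\delta})\}-\delta$.
\end{proposition}

\begin{proposition}
\label{prop:complete}
With probability at least $0.95$ one has $\widehat\Phi\leq\Phi_{\bP}(\bO)+\delta$.
\end{proposition}

\begin{theorem}
\label{thm:est}
For every $\tau\geq M$, the procedure (E1)--(E4) achieves \eqref{goal} with probability at least $0.85$.
It uses at most $Cs^2(A_1+A_3)$ observations and at most $\exp(Cs^2(A_2+A_3))$ queries, where
$C=C(\varphi,r,\delta)$.
\end{theorem}

\begin{remark}
(a) Instead of listing all $\mathbf w\in\cW^n$, one may draw $5\,\mathrm{card}(\cW)^n$ vectors with i.i.d.\
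uniform entries. This adds at most $e^{-5}$ to the failure probability. For $k=0$, the procedure then
consists only of simulating i.i.d.\ weights and keeping the best hit, in the manner of \cite{BS2}.\\
(b) The proofs use $\bO^\varepsilon$ only as a set outside which $F\leq10^{-3}$. If $\bO'$ is any other such
set, Theorem \ref{thm:est} holds with $(\bO')^{\delta}$ in place of $\bO^{\varepsilon+\delta}$. For instance,
let $\bO$ require the means of $J$ statistics with values in $[0,1]$ to lie in an arbitrary set, and let
$\bO'$ allow an error $\varepsilon$ in each mean. By Hoeffding's inequality one can take
$s=O(\varepsilon^{-2}\log(2J))$.\\
(c) We have not optimized the constants, and we make no claim of practical efficiency. By Theorem
\ref{thm:runs}(b), exponentially many queries are necessary in the worst case. Particular models can be much easier.
\end{remark}

\section{Models which are easy to test and hard to assess}
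\label{sec:hard}

Parts (b) of Theorems \ref{thm:obs} and \ref{thm:runs} follow from a statement about one likelihood ratio $t$
at a time.

\begin{proposition}
\label{prop:lower}
Assume Condition \ref{cond} and \eqref{small}. There are positive constants $t_0,x_0,c$, depending only on
$(\varphi,r,\varepsilon)$, with the following property. If $K\geq s^2$, $t\geq t_0$ and $st/\varphi(t)\geq x_0$, then
\begin{align}
\log L^*(s,K)&\ \geq\ c\,\Big(\frac{st}{\varphi(t)}\Big)^2\min\{\log t,\ \ell\},\label{lowL}\\
N^*(s,K)&\ \geq\ c\,\Big(\frac{st}{\varphi(t)}\Big)^2\min\{\varphi(t),\ \ell\}.\label{lowN}
\end{align}
\end{proposition}

\smallskip
Its proof uses the following two published facts.

\begin{enumerate}
\item[(F1)] (Paninski \cite{Pan}, with repetition.) For each $\varepsilon'>0$ there is a constant $C'$ such that,
for all large $m$, some test based on at most $C'\sqrt m$ observations from a law on $\{1,\ldots,m\}$ accepts
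the uniform law and rejects every law at $\TV$-distance more than $\varepsilon'$ from it, with error
probability at most $10^{-4}$.

\item[(F2)] (Gallager \cite[Ch.~2]{Gal}: $(3,6)$-regular parity-check codes of linear distance.)
There is $c_2>0$ such that for each large multiple $m$ of $6$ there exist three-element sets
$E_1,\ldots,E_m\subset\{1,\ldots,m/2\}$ with two properties. Every point lies in six of them, and the
indicator vectors of any $c_2m$ or fewer of them are linearly independent over $\mathbb F_2$.
\end{enumerate}

\appendices
\section{Proofs}
\label{app}

\noindent\textbf{Proof of Proposition \ref{prop:sound}.}
The list $\cG$ is independent of $X_1,\ldots,X_n$, so we may treat it as fixed. Put
$v_0:=\min\{r,\Phi_{\bP}(\bO^{\varepsilon+\delta})\}-\delta$. Suppose that, with probability at least $0.1$,
there is an admissible pair $(\mathbf w,\bG)$ with $\cost<v_0$ and $F(\widetilde\bQ/|\widetilde\bQ|)>1/3$.
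We derive a contradiction. From now on we condition on this event, and we select one such pair as a function of
the sample.

Let $V_i=(Y_i,w_i')$, $i=1,\ldots,n$, be the pairs $(X_i,w_i)$ in uniformly random order, and let
$\widehat\nu$ be their empirical law. Given $\bG$, the $V_i$ are exchangeable. For a law $\nu$ on
$\cY\times\cW$ put
\[
\Gamma(\nu):=\sum_{y,w}\nu(y,w)\,w\,\one_y+\bG,\qquad
\cost(\nu):=\sum_{y,w}\nu(y,w)\,\overline\varphi(w)+\lambda|\bG|,\qquad
\bQ(\nu):=\frac{\Gamma(\nu)}{|\Gamma(\nu)|}.
\]
The first two maps are affine and $B$-Lipschitz for the $\ell_1$-norm, and $\Gamma(\widehat\nu)=\widetilde\bQ$. Put
\[
a:=\log\mathrm{card}(\cW),\quad h':=h+\log10,\quad \theta:=\kappa/B,\quad
s':=40(M+2)s,\quad k_0:=\lceil10^4s'^2(1+2a)\rceil .
\]
We take $C_1$ so large that
\begin{equation}
n\ \geq\ 64\,\theta^{-2}\,(h'+k_0a).
\label{nlarge}
\end{equation}
Since $a\geq1$ and $\theta\leq1$, this implies $n\geq2h'$, $n\geq2(k_0+s')$, $n\geq100s'^2$ and $2k_0/n\leq\theta$.

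\smallskip
\textit{Step 1: the letters remain close to $\bP$.}
Let $\cF_j$ be generated by $\bG,V_1,\ldots,V_j$. Put $\nu_j:=\law(V_{j+1}\mid\cF_j)$, and let $\bP_j$ be its
marginal on $\cY$. The conditioned law of the sample has density at most $10$ with respect to $\bP^{\otimes n}$,
and so has the law of $(Y_1,\ldots,Y_n)$. Conditioning on a further random variable increases the expected
$\KL$-divergence by at most its entropy. Hence
\[
\E\,\KL\big(\law(Y_1,\ldots,Y_n\mid\bG,w_1',\ldots,w_j'),\ \bP^{\otimes n}\big)\leq h'+ja .
\]
By the chain rule, the same bound holds for $\law(Y_{j+1},\ldots,Y_n\mid\cF_j)$ and $\bP^{\otimes(n-j)}$.
The divergence from a product law is at least the sum of the divergences of the marginals, and here all
marginals equal $\bP_j$. Therefore
\begin{equation}
\E\,\KL(\bP_j,\bP)\ \leq\ \frac{h'+ja}{n-j}.
\label{marg}
\end{equation}

\textit{Step 2: pinning.}
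Let $d_j:=\E\,\KL(\nu_j,\bP\otimes\mathrm{unif}(\cW))$. By \eqref{marg} we have $0\leq d_j\leq1+2a$ for $j\leq n/2$.
Exchangeability gives $\E[\nu_{j+i}\mid\cF_j]=\nu_j$, and thus $\E\,\KL(\nu_{j+i},\nu_j)=d_{j+i}-d_j$.
By the chain rule,
\[
\Delta_j:=\E\,\KL\big(\law(V_{j+1},\ldots,V_{j+s'}\mid\cF_j),\ \nu_j^{\otimes s'}\big)=\sum_{i=0}^{s'-1}(d_{j+i}-d_j).
\]
Summation over $0\leq j<k_0$ telescopes and gives $\sum_j\Delta_j\leq s'^2(1+2a)$. We fix $j<k_0$ with
$\Delta_j\leq10^{-4}$.

By exchangeability, $\nu_j$ is the conditional expectation, given $\cF_j$, of the empirical law of
$V_{j+1},\ldots,V_n$. Hence $|\nu_j-\E[\widehat\nu\mid\cF_j]|\leq2j/n\leq\theta$. As $\bG$ is $\cF_j$-measurable,
the properties of the selected pair give, almost surely,
\begin{equation}
1-2\kappa\leq|\Gamma(\nu_j)|\leq1+2\kappa,\qquad \cost(\nu_j)<v_0+\kappa .
\label{nuj}
\end{equation}

\textit{Step 3: the test accepts $\bQ(\nu_j)$.}
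Consider the following randomized test on $s'$ pairs. From a pair $(y,w)$, output the letter $y$ with
probability $w/(M+2)$, output a fresh draw from $\bG/|\bG|$ with probability $|\bG|/(M+2)$, and otherwise output
nothing. This is possible because $|\bG|\leq2$. Apply $T$ to the first $s$ outputs, and reject if there are fewer.
If the pairs are i.i.d.\ with law $\nu$, the outputs are i.i.d.\ with law $\bQ(\nu)$. The acceptance probability is then
\begin{equation}
F(\bQ(\nu))\cdot\Pr\big[\mathrm{Bin}\big(s',|\Gamma(\nu)|/(M+2)\big)\geq s\big].
\label{acc}
\end{equation}
For $\nu=\widehat\nu$ the binomial mean is at least $32s$. By Chebyshev's inequality the second factor is then at
least $0.96$, so that \eqref{acc} is at least $0.32$.

Given the sample, $V_{j+1},\ldots,V_{j+s'}$ are drawn without replacement from the $n$ pairs. This differs from
drawing with replacement by at most $s'^2/n\leq0.01$ in total variation. So the new test accepts
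$V_{j+1},\ldots,V_{j+s'}$ with probability at least $0.31$. Pinsker's inequality, $\Delta_j\leq10^{-4}$ and
\eqref{acc} now give $\E F(\bQ(\nu_j))\geq0.3$. Consequently $F(\bQ(\nu_j))>10^{-3}$ with probability larger than $1/4$.

On the other hand, \eqref{nlarge}, \eqref{marg} and Pinsker's inequality give $\E|\bP_j-\bP|\leq\theta/4$. So
$|\bP_j-\bP|>\theta$ has probability at most $1/4$. We can therefore fix a realization for which \eqref{nuj} holds,
$\bQ(\nu_j)\in\bO^\varepsilon$, and $|\bP_j-\bP|\leq\theta$.

\smallskip
\textit{Step 4: a nearby vector of small divergence.}
Let $\nu'$ have the marginal $\bP$ on $\cY$, and the same conditional law of $w$ given $y$ as $\nu_j$ (chosen
arbitrarily where it is undefined). Then $|\nu'-\nu_j|\leq\theta$. Put
$\bR:=\sum_{y,w}\nu'(y,w)\max\{w,\kappa\}\,\one_y$. Jensen's inequality and \eqref{nuj} give
\[
D_\varphi(\bR,\bP)+\lambda|\bG|\leq\cost(\nu')<v_0+2\kappa,\qquad\qquad |\bR+\bG-\bQ(\nu_j)|\leq4\kappa .
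\]
If $b=\infty$, the selected pair has $\lambda|\bG|<v_0<r$, so $|\bG|\leq\kappa$ by \eqref{lambda}. In this case we put
$\bR':=\bR$. If $b<\infty$, we put $\bR':=\bR+\bG$. All slopes of $\varphi$ are at most $b$, so that
\[
D_\varphi(\bR',\bP)\leq D_\varphi(\bR,\bP)+b|\bG|\leq D_\varphi(\bR,\bP)+\lambda|\bG|+2\kappa .
\]
In both cases $D_\varphi(\bR',\bP)<v_0+4\kappa$ and $|\bR'-\bQ(\nu_j)|\leq5\kappa$.

It remains to normalize. If $|\bR'|>1$, we lower components which exceed those of $\bP$ towards the latter, until
the total mass is $1$. If $|\bR'|<1$, we raise components which are below those of $\bP$ in the same way. This moves
the vector by at most $5\kappa$ in $\ell_1$-norm. It does not increase the divergence, because $\varphi$ is convex
with minimum at $1$. The result is within $\TV$-distance $5\kappa=\delta$ of $\bQ(\nu_j)$, so it belongs to
$\bO^{\varepsilon+\delta}$. Its divergence is less than $v_0+\delta\leq\Phi_{\bP}(\bO^{\varepsilon+\delta})$, which is a
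contradiction. \hfill$\blacksquare$

\bigskip
\noindent\textbf{Proof of Proposition \ref{prop:complete}.}
Since $\widehat\Phi\leq r$, we may assume $\Phi_{\bP}(\bO)<r$. Choose $\bQ\in\bO$ with
$D_\varphi(\bQ,\bP)\leq\min\{r,\Phi_{\bP}(\bO)+\kappa\}$. Put $g_y:=q_y/p_y\in[0,\infty]$, ignoring letters with
$p_y=q_y=0$. Call $y$ \textit{low} if $g_y\leq M$, \textit{middle} if $M<g_y\leq\tau$, and \textit{high} if
$g_y>\tau$. For a middle letter let $J_y:=\lceil\sqrt{\log g_y}\,\rceil\leq2\sqrt{\log g_y}$.
The definitions of $A_1$, $A_2$ and $\eta_\tau$ give
\begin{equation}
\sum_{y\text{ middle}}p_yg_y^2\leq rA_1,\qquad
\sum_{y\text{ middle}}p_yg_yJ_y\leq2r\sqrt{A_2}=S-1,\qquad
\sum_{y\text{ high}}q_y\leq\eta_\tau .
\label{budget}
\end{equation}

\textit{Step 1: an ideal pair.} We first build a random pair $(\mathbf w,\boldsymbol\xi+\boldsymbol\zeta)$ with the
help of $\bQ$. All the following random choices are independent given the observations.
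\begin{itemize}
\item If $X_i$ is low, $w_i$ is one of the two grid neighbours of $g_{X_i}$, chosen so that its mean is
$g_{X_i}$. Otherwise $w_i:=1$.
\item If $X_i'=y$ is middle, $Z_{iJ_y}$ is Poisson with mean $(g_y-1)/(NuJ_y)$. All other $Z_{ij}$ are zero.
The vector $\boldsymbol\xi$ is formed from these variables as in (E1).
\item The vector $\boldsymbol\zeta$ is a sum of $k$ terms. Each term equals $(\eta_\tau/k)\one_y$ with probability
$(q_y-p_y)/\eta_\tau$ for high $y$, and is zero with the remaining probability.
\end{itemize}
The resulting vector has the form $\widetilde\bQ=\sum_\iota m_\iota\one_{U_\iota}$, with $n+N+k$ independent pairs
$(m_\iota,U_\iota)$ and $m_\iota\geq0$. If $k>0$, then $\E\widetilde\bQ=\bQ$. If $k=0$, then
$\E\widetilde\bQ\leq\bQ$ componentwise, and the missing mass is at most $\eta_\tau\leq\sqrt\alpha/s$.
Take $C_1\geq M^2/\alpha$. By \eqref{budget}, the three groups of terms satisfy
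\begin{equation}
\sum_\iota\E m_\iota^2\ \leq\ \frac{M^2}{n}+\Big(uS+\frac{rA_1}{N}\Big)+\frac{\alpha}{s^2}\ \leq\ \frac{4\alpha}{s^2}.
\label{second}
\end{equation}
Thus $\E(|\widetilde\bQ|-1)^2\leq5\alpha/s^2$. Outside an event of probability at most $5\alpha/\kappa^2$, the mass
$|\widetilde\bQ|$ is within $\kappa/s$ of $1$. The pair is then admissible and $|\widetilde\bQ|^s\geq1/2$.

Let $\Sigma$ be the sum of $m_{\iota_1}\cdots m_{\iota_s}\,(1-T)(U_{\iota_1},\ldots,U_{\iota_s})$ over all $s$-tuples of
distinct indices. By independence,
\[
\E\Sigma\leq\int(1-T)\,d(\E\widetilde\bQ)^{\otimes s}\leq1-F(\bQ)\leq10^{-3}.
\]
Among $s$ indices drawn with probabilities $m_\iota/|\widetilde\bQ|$, a repetition occurs with probability at most
$\binom s2\sum_\iota m_\iota^2/|\widetilde\bQ|^2$. Outside the above event we therefore have
\[
1-F\big(\widetilde\bQ/|\widetilde\bQ|\big)\ \leq\ 2\Sigma+2s^2\sum_\iota m_\iota^2 .
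\]
By \eqref{second} and Markov's inequality, the right-hand side exceeds $1/3$ with probability at most $0.006+24\alpha$.

For a letter which is not low, $\lambda q_y$ is at most its contribution to $D_\varphi(\bQ,\bP)$, because
$\varphi(t)/t$ increases. Together with $\overline\varphi\leq\varphi$, $\overline\varphi(1)=0$ and the choice of the
grid, this gives $\E\,\cost\leq D_\varphi(\bQ,\bP)+\kappa$. The variance of the cost is at most
$B^2/n+3\lambda^2\alpha/s^2\leq4B^2\alpha$. So the cost exceeds its mean by more than $\kappa$ with probability at
most $4\cdot10^{-4}$.

Call a pair \textit{good} if it is admissible, has $F(\widetilde\bQ/|\widetilde\bQ|)\geq2/3$, and has cost at most
$\Phi_{\bP}(\bO)+3\kappa$. We have shown that the ideal pair is good with probability at least $0.99$.

\smallskip
\textit{Step 2: change of measure.}
Given all observations, let $\Pi_1$ be the ideal law of the array $(Z_{ij})$ and let $\Pi_0$ be its law in (E1).
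Let $\mathcal A$ be the set of arrays which can be completed, by some $\mathbf w$ and $\boldsymbol\zeta$, to a good
pair. By Step 1 and Markov's inequality, $\Pi_1(\mathcal A)\geq1/2$ with probability at least $0.98$.

The $\KL$-divergence between Poisson laws with means $x$ and $x'$ is $x\log(x/x')-x+x'$. The means under $\Pi_0$ sum
to $1/u$. For each nonzero mean under $\Pi_1$ we have $\log(x/x')\leq\log(g_y2^{J_y})\leq2J_y^2$. Hence, by \eqref{budget},
\[
\E\,\KL(\Pi_1,\Pi_0)\ \leq\ \frac1u+\frac2u\sum_{y\text{ middle}}p_yg_yJ_y\ \leq\ \frac{2S}{u}.
\]
So $\KL(\Pi_1,\Pi_0)\leq100S/u$ with probability at least $0.98$. The data-processing inequality gives
\[
\KL(\Pi_1,\Pi_0)\geq\Pi_1(\mathcal A)\log\frac1{\Pi_0(\mathcal A)}-\log2 .
\]
Thus $\Pi_0(\mathcal A)\geq\frac14e^{-200S/u}$ with probability at least $0.96$. In that case, one of the $L_0$ arrays
simulated in (E1) lies in $\mathcal A$, except with probability at most $e^{-5}<0.01$. Step (E4) then meets a good pair,
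and a good pair is a hit. \hfill$\blacksquare$

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:est}.}
By Propositions \ref{prop:sound} and \ref{prop:complete}, only the counts remain to be checked. We have
$\log L_0\leq Cs^2A_2$. If $k>0$, then $s^2\eta_\tau^2\leq k\leq2s^2\eta_\tau^2/\alpha$, and so
\[
\log\binom{K+k}{k}\leq k\Big(1+\log\Big(1+\frac Kk\Big)\Big)
\leq\frac{2s^2\eta_\tau^2}{\alpha}\big(1+\ell+\log\eta_\tau^{-2}\big)\leq Cs^2(1+A_3).
\]
Hence $h$ and $n$ are at most $Cs^2(A_2+A_3)$. The number of queries is at most $\mathrm{card}(\cW)^ne^h$, and the
number of observations is $n+N$. Finally $A_2\leq CA_1$, because $\log t\leq t\leq2\varphi(t)/\varphi(2)$ for $t\geq2$.
\hfill$\blacksquare$

\bigskip
\noindent\textbf{Proof of Proposition \ref{prop:lower}.}

\textit{Step 1: preparations.}
Jensen's inequality on the set $\{y:q_y>p_y\}$, and convexity with $\varphi(1)=0$, give
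$D_\varphi(\bQ,\bP)\geq\varphi(1+\TV(\bQ,\bP))$. By \eqref{small}, an estimate satisfying \eqref{goal} therefore
separates the following two cases:
\begin{itemize}
\item the \textit{near} case $\Phi_{\bP}(\bO)\leq v/4$, in which $\widehat\Phi\leq v/2$;
\item the \textit{far} case $\TV(\bQ,\bP)\geq0.04$ for all $\bQ\in\bO$, in which $\widehat\Phi\geq3v/4$.
\end{itemize}
Put $\eta:=c_1t/\varphi(t)$. Since $\eta\leq2c_1/\varphi(2)$ for $t\geq2$, we can choose $c_1>0$ such that
$\eta\leq\varepsilon/100$ and $\varphi(1-\eta)+2c_1\leq v/4$ for all these $t$. Suppose that $\bH$ is $\bP$ conditioned on
a set of $\bP$-mass $\eta/(t-1)$. Then $(1-\eta)\bP+\eta\bH$ has likelihood ratio $t-\eta$ on this set and $1-\eta$
elsewhere, so that
\begin{equation}
D_\varphi\big((1-\eta)\bP+\eta\bH,\ \bP\big)\ \leq\ \varphi(1-\eta)+\frac{\eta\,\varphi(t)}{t-1}\ \leq\ \frac v4 .
\label{near}
\end{equation}
Let $m$ be the largest multiple of $6$ not exceeding $c_3(s\eta)^2$, where $c_3=c_3(\varepsilon)\leq1$ is small.
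Then $m\leq s^2/100$. By taking $x_0$ large we make $m$, and hence $s$, as large as needed, and $m$ is then of order
$(st/\varphi(t))^2$. We take $t_0\geq5$ large in terms of $\varepsilon$. Note also that $e^\ell\leq4K/s^2$.

In both constructions the letters are divided into \textit{common} and \textit{rare} ones, and members of the model give
the rare letters a mass in $[\eta,\varepsilon/50]$. Each test first rejects if more than $\varepsilon s/10$ of its
observations are rare. For large $s$, it follows that
\begin{equation}
F(\bQ)>10^{-3}\quad\Longrightarrow\quad\bQ(\text{rare letters})\leq\varepsilon/5 .
\label{rare}
\end{equation}
The test then performs some checks on the subsequences of its rare and of its common observations. These are independent
i.i.d.\ sequences from the two conditional laws. The test rejects if it runs out of letters, which can only lower the
acceptance probability compared with an unlimited supply. The checks use $O_\varepsilon(\sqrt m)$ letters in
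expectation. So, for $c_3$ small and $m$ large, a member of the model is rejected for having too many rare letters, or
for running out of letters, with probability at most $2\cdot10^{-4}$.

\smallskip
\textit{Step 2: proof of \eqref{lowL}.}
Let $d:=\lfloor\min\{\sqrt t,e^\ell\}\rfloor\geq2$. There is one common letter $0$, and the rare letters are the pairs
$(i,z)\in\{1,\ldots,m\}\times\{1,\ldots,d\}$. This makes $1+md\leq K$ letters. Let $\bP$ spread the mass
$\pi:=\eta d/(t-1)\leq2\eta/\sqrt t$ uniformly over the rare letters, and put the rest on $0$.
For a word $\mathbf x\in\{1,\ldots,d\}^m$ let $\bH_{\mathbf x}$ be uniform on the letters $(i,x_i)$, and let
$\bO_{\mathbf x}:=\{(1-\eta)\bP+\eta\bH_{\mathbf x}\}$. By \eqref{near} this is a near case.

The test for $\bO_{\mathbf x}$ checks that the first $200$ rare letters are of the form $(i,x_i)$. It also applies (F1),
with $\varepsilon'=0.05$, to the indices $i$ of the rare letters. It rejects the member of $\bO_{\mathbf x}$ with probability
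at most $3\cdot10^{-4}+400/\sqrt t\leq10^{-3}$. If $F(\bQ)>10^{-3}$, then $\bQ\in\bO_{\mathbf x}^\varepsilon$ by \eqref{rare},
so this is an $(s,\varepsilon)$-test. Moreover, the conditional law of such a $\bQ$ on the rare letters gives mass at least
$0.95$ to the letters $(i,x_i)$, and its index marginal is within $0.05$ of the uniform law. This conditional law is therefore
within $\TV$-distance $0.1$ of $\bH_{\mathbf x}$.

It follows that words which differ in more than $0.2m$ positions have disjoint hit sets. A Hamming ball of radius $0.2m$
contains at most $2^{0.73m}d^{0.2m}\leq d^{0.93m}$ words. A greedy choice thus gives at least $d^{0.07m}$ words with pairwise
disjoint hit sets. Compare a uniformly chosen one of these models with the empty model, which is a far case and whose test
always rejects. A procedure behaves identically in the two situations until its first hit. With $L$ queries, a hit occurs
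with probability at most $L\,d^{-0.07m}$, and this probability must be at least $1/3$. Since
$\log d\geq\frac14\min\{\log t,\ell\}$, we obtain \eqref{lowL}.

\smallskip
\textit{Step 3: the model for \eqref{lowN}.}
Now let $d:=\lceil\ell\rceil$, fix a nonzero $z_0\in\mathbb F_2^d$, and take $E_1,\ldots,E_m$ from (F2). The letters are as follows.
\begin{itemize}
\item Common letters are triples $(i,z,\beta)$ with $1\leq i\leq m$, $z\in\mathbb F_2^d$ and $\beta\in\mathbb F_2$.
\item Rare letters are triples $(i,f,\sigma)$. Here $f$ is a linear form on $\mathbb F_2^d$, and $\sigma:E_i\to\mathbb F_2$ is an
assignment whose three values sum to $f(z_0)$.
\end{itemize}
There are $6m2^d\leq48mK/s^2\leq K$ letters.

Let $\mathbf f=(f_1,\ldots,f_m)$ be a family of linear forms. Let $\mathbf C_{\mathbf f}$ be the uniform law on the common
letters $(i,z,f_i(z))$, and let $\bR_{\mathbf f}$ be the uniform law on the $4m$ rare letters $(i,f_i,\sigma)$. Put
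\[
\bP_{\mathbf f}:=(1-\pi)\,\mathbf C_{\mathbf f}+\pi\,\bR_{\mathbf f},\qquad\text{where now }\ \pi:=\frac{4\eta}{t-1}.
\]
Say that $\mathbf x\in\mathbb F_2^{m/2}$ \textit{solves} $\mathbf f$ if $f_i(z_0)=\sum_{j\in E_i}x_j$ for all $i$. In that case let
$\bH_{\mathbf f,\mathbf x}$ be uniform on the $m$ letters $(i,f_i,\mathbf x|_{E_i})$. The model $\bO$ consists of all vectors
\[
(1-\eta)\big((1-\pi)\,\mathbf C+\pi\,\bR_{\mathbf f}\big)+\eta\,\bH_{\mathbf f,\mathbf x},
\]
where $\mathbf x$ solves $\mathbf f$, and $\mathbf C$ is any law on the letters $(i,z,f_i(z))$ under which the index $i$ is uniform.

If $\mathbf f$ has a solution, then $\bP_{\mathbf f}$ is a near case by \eqref{near}. If $\mathbf f$ is uniformly random, then with
probability at least $1-2^{m/2}2^{0.47m}2^{-m}\geq0.99$ the word $(f_i(z_0))_i$ differs in at least $0.1m$ positions from the word
of every solvable family. In that case, take any member of $\bO$, with family $\mathbf f'$. Two distinct linear forms differ at half
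of all points. So the letters $(i,z,\beta)$ with $\beta\neq f_i'(z)$ have $\bP_{\mathbf f}$-mass at least $0.05(1-\pi)\geq0.04$, while
the member gives them mass zero. Thus $\bP_{\mathbf f}$ is a far case.

\smallskip
\textit{Step 4: this model has an $(s,\varepsilon)$-test.}
Put $\varepsilon':=\varepsilon/50$ and $c_4:=\sqrt{111/\varepsilon'}$. The test applies (F1) to the indices of the rare letters, and also
to those of the common letters. It then takes two batches of rare letters and one batch of common letters, whose sizes are independent
and Poisson with mean $c_4\sqrt m$. It rejects if it finds a \textit{conflict} of one of the following two kinds:
\begin{itemize}
\item a letter of the first rare batch and a letter of the second assign different values to the same point;
\item a letter $(i,f,\sigma)$ of the first rare batch and a letter $(i,z,\beta)$ of the common batch have $\beta\neq f(z)$.
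\end{itemize}
Under a member of $\bO$, the indices are uniform and the second kind of conflict cannot occur. Each $E_i$ meets at most $16$ of the
sets, itself included. A conflict of the first kind needs a letter from the component $\bR_{\mathbf f}$, which has relative weight at
most $4/(t-1)$ among the rare letters. So the expected number of conflicts is at most $128c_4^2/(t-1)\leq10^{-4}$. Altogether,
$F\geq1-10^{-3}$ on $\bO$.

Conversely, let $F(\bQ)>10^{-3}$, and let $\mathbf C$ and $\bR$ be the conditional laws of $\bQ$ on the common and on the rare letters.
Both index marginals are within $\varepsilon'$ of the uniform law. Call $i$ \textit{thin} if one of them gives $i$ a mass below $1/(2m)$.
At most $4\varepsilon'm$ indices are thin. For each other index $i$, draw independently a letter $(i,f_i,\sigma_i)$ from $\bR(\cdot\mid i)$.
For two such indices $i\neq i'$ with $E_i\cap E_{i'}\neq\emptyset$, let $\chi_{ii'}$ be the probability that $\sigma_i$ and $\sigma_{i'}$
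conflict. Further, put $\theta_i:=\mathbf C(\beta\neq f_i(z)\mid i)$ and $\chi_i:=\E\theta_i$.

The ordered pairs $(i,i')$ form a bipartite graph of degree at most $15$, so they split into $15$ matchings. The sets of letters with a
given index in a given batch are independent. For a non-thin index, such a set is non-empty with probability at least $c_4/(4\sqrt m)$.
Hence, for each matching, the probability of finding no conflict along it is at most
\[
\exp\Big(-\frac{c_4^2}{16m}\sum\chi_{ii'}\Big),
\]
where the sum runs over the matching. This bound must exceed $10^{-3}$, so the sum is at most $\varepsilon'm$. In the same way
$\sum_i\chi_i\leq\varepsilon'm$. Consequently there is a realization of the drawn letters for which the number of conflicting ordered
pairs, plus $\sum_i\theta_i$, is at most $16\varepsilon'm$.

Discard the thin indices and those which occur in a conflicting pair. The remaining assignments $\sigma_i$ agree on overlaps, so they
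extend to some $\mathbf x$. For each discarded index, choose $f_i$ anew so that $\mathbf x$ solves $\mathbf f$. Now modify $\mathbf C$ by
first making its index marginal uniform, and then resetting $\beta$ to $f_i(z)$. This changes $\mathbf C$ by at most
$\varepsilon'+4\varepsilon'+16\varepsilon'$ in total variation. By \eqref{rare}, the resulting member of $\bO$ is at $\TV$-distance at most
$\varepsilon/5+21\varepsilon'+\varepsilon/50\leq\varepsilon$ from $\bQ$.

\smallskip
\textit{Step 5: the two cases look alike.}
Consider two priors for $\mathbf f$. Under the first, $\mathbf f$ is uniform. Under the second, $\mathbf x$ is uniform and $\mathbf f$ is
uniform among the families solved by $\mathbf x$. Take $N'$ observations from $\bP_{\mathbf f}$. Their \textit{design} consists of their
types (common or rare), their indices, and the vectors $z$ of the common ones. The design is independent of $\mathbf f$.

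Call $i$ \textit{exposed} if it occurs in a rare observation, or if $z_0$ lies in the span of the vectors $z$ observed with index $i$.
If $i$ is not exposed, some linear form vanishes on these vectors and equals $1$ at $z_0$. Adding this form to $f_i$ flips $f_i(z_0)$
and changes no observation. Under both priors, the $f_i$ are independent and uniform given the bits $f_i(z_0)$. Hence, given the design,
the law of the observations depends on the prior only through the law of the exposed bits. If at most $c_2m$ indices are exposed, then
by (F2) these bits are independent and uniform under both priors.

The span of $j$ uniform vectors contains $z_0$ with probability at most $\min\{1,(2^j-1)2^{-d}\}\leq j/d$. So the expected number of
exposed indices is at most $N'(\pi+1/d)$. By Markov's inequality, the two laws of the sample are within $\TV$-distance
$N'(\pi+1/d)/(c_2m)$. By Steps 1 and 3, a solution of Problem \ref{prob}(a) forces this distance to be at least
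$0.99\cdot\frac23-\frac13>0.3$. Since $\pi\leq8c_1/\varphi(t)$ and $d\geq\ell$, we obtain \eqref{lowN}. \hfill$\blacksquare$

\bigskip
\noindent\textbf{Proof of Theorems \ref{thm:obs} and \ref{thm:runs}.}
(a) Put $C_0:=r/\sqrt\alpha$. If $\varphi(\tau)\geq C_0s\tau$, then $A_3=0$. In every case
$A_3\leq r^2\tau^2\ell/\varphi(\tau)^2$.

For Theorem \ref{thm:obs}, let $\tau_1$ be the largest $t\geq1$ with $\varphi(t)\leq C_0st$ and $\varphi(t)\leq\ell$, and put
$\tau:=\max\{\tau_1,M\}$. Then $A_1\leq C\rho_1(C_0s,\ell)$. By continuity and monotonicity, either $\varphi(\tau)\geq C_0s\tau$ or
$\varphi(\tau)\geq\ell$. In both cases $A_3\leq r^2A_1$, and Theorem \ref{thm:est} gives the claim.

For Theorem \ref{thm:runs}, simulate the observations from the known $\bP$, and define $\tau$ in the same way with $\log t\leq\ell$ in
place of $\varphi(t)\leq\ell$. Then $A_2\leq C\rho_2(C_0s,\ell)$. Either $\varphi(\tau)\geq C_0s\tau$ or $\log\tau\geq\ell$, so that
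$A_3\leq r^2A_2$. Again Theorem \ref{thm:est} applies.

(b) Let $s_0:=x_0\varphi(t_0)/t_0$. For $s\geq s_0$, Proposition \ref{prop:lower} with $t=t_0$ shows that $N^*$ and $\log L^*$ are at least
a constant multiple of $s^2$. This covers the term $1$ in $\rho_1$ and $\rho_2$, as well as all $t\in[2,t_0]$. If the constant $c$ of the
theorems is at most $1/x_0$, then every $t>t_0$ allowed in $\rho_1(cs,\ell)$ or $\rho_2(cs,\ell)$ satisfies $st/\varphi(t)\geq x_0$.
For such $t$, the minimum in \eqref{lowN}, respectively \eqref{lowL}, is its first entry. Taking the supremum over $t$ gives the claims.
\hfill$\blacksquare$

\bigskip
\noindent\textbf{Proof of Corollary \ref{cor}.}
As $K\to\infty$, the quantity $\rho_i(x,\ell)$ increases to $\rho_i(x,\infty)$. If $b=\infty$, the condition $\varphi(t)\leq xt$ bounds $t$,
so both limits are finite. If $b<\infty$ and $x\geq b$, the condition is void and both limits are infinite. For $b=\infty$, apply Theorem
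\ref{thm:est} with the least $\tau\geq M$ such that $\varphi(\tau)\geq C_0s\tau$. Then $k=0$, and the procedure does not depend on $K$.
This proves (a). Finally, $\rho_1(x,\infty)$ is bounded in $x$ if and only if $t^2/\varphi(t)$ is bounded on $[2,\infty[$. The same holds
for $\rho_2$ with $t^2\log t/\varphi(t)^2$. This proves (b) and (c). \hfill$\blacksquare$

\end{document}
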